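\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tail}{\overline{\Phi}}
\DeclareMathOperator{\osc}{osc}

\title{The probability that Brownian motion obeys an arbitrary\\ monotone modulus of continuity, uniformly in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a standard Brownian motion $B$ and any bound $w(s,t)$ that does not decrease when the interval $[s,t]$ is enlarged. We show that minus the logarithm of the probability that $|B_t-B_s|\le w(s,t)$ for all $0\le s<t<\infty$ is comparable, with absolute constants, to an explicit double integral. The probability may be close to $0$ or close to $1$. When $w(s,t)^2/(t-s)$ is uniformly large and satisfies a scale invariant Lipschitz condition, we find the asymptotically exact constant. As a consequence, we determine all monotone moduli for which Chevallier's uniform in time theorem holds. We also replace his bound by one with sharp logarithmic terms and an additive random constant, and we compute the tail asymptotics of that constant.
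\end{abstract}

\section{Introduction}

For $f:\mathbb{R}_+\to\mathbb{R}$ and $0<h\le T$, write
\[
\omega_f(T,h):=\sup\{|f(t)-f(s)| : s,t\in[0,T],\ |t-s|\le h\}.
\]
Throughout, $B$ is a standard real Brownian motion. L\'evy \cite{Levy} proved that $\omega_B(1,h)\sim\sqrt{2h\ln(1/h)}$ almost surely as $h\to0$. Non-asymptotic upper bounds for a fixed horizon can be found in \cite{Kurtz,FN,DM}. Chevallier \cite[Theorem 1]{Chevallier} removed the horizon. He showed that, for every $\varepsilon>0$, the square of
\begin{equation}\label{eq:MB}
M_B:=\sup_{\substack{0<s<t<\infty\\ h=t-s}}\frac{|B_t-B_s|}{\sqrt{h\,(1+\ln(t/h)+\varepsilon|\ln t|)}}
\end{equation}
has a finite exponential moment of some positive order. Finer results are known in several separate regimes.

Some are almost sure statements. Chung, Erd\H{o}s and Sirao \cite{CES} gave an integral test on $[0,1]$ for moduli that depend only on $h$, and Ortega and Wschebor \cite{OW} gave tests for windows of prescribed length. D\"umbgen and Spokoiny \cite{DS} showed that on $[0,1]$ the random constant can be added to $\sqrt{2\ln(e/h)}$ instead of multiplying it. The laws in \cite{CR,HR,CKL} show that large times cost an iterated logarithm, so the mere replacement of $\varepsilon|\ln t|$ by $\ln(1+|\ln t|)$ in \eqref{eq:MB} should not be regarded as new.

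Others are distributional. Small ball probabilities for H\"older norms were estimated in \cite{BR,KL}. The probability that the standardized increments cross a high boundary over a compact family of intervals was predicted by Aldous \cite{Aldous} and computed by Chan and Lai \cite{CL}. Kabluchko \cite{Kabluchko} derived a Gumbel limit from it.

We prove a single two-sided estimate, on the whole half-line, for every monotone modulus. Let $\Delta:=\{(s,t):0\le s<t<\infty\}$, and identify a point $I=(s,t)$ of $\Delta$ with the interval $[s,t]$. A \emph{boundary} is any function $w:\Delta\to[0,\infty]$. A \emph{modulus} is a boundary such that $w(I')\le w(I)$ whenever $I'\subset I$. Being monotone in each variable, a modulus is Lebesgue measurable. Set
\[
E_w:=\{|B_t-B_s|\le w(s,t)\text{ for all }(s,t)\in\Delta\},\qquad
\phi_w(s,t):=\frac{w(s,t)}{\sqrt{t-s}},\qquad d\mu:=\frac{ds\,dt}{(t-s)^2},
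\]
and, with the integrand equal to $0$ where $w=\infty$,
\[
J(w):=\int_\Delta(1+\phi_w)^3e^{-\phi_w^2/2}\,d\mu\in[0,\infty].
\]

\begin{theorem}\label{thm:main}
There are absolute constants $0<c<C<\infty$ such that, for every modulus $w$,
\begin{equation}\label{eq:main}
e^{-CJ(w)}\le\PP(E_w)\le e^{-cJ(w)}.
\end{equation}
Moreover, the event
\[
\{\exists T>0 : |B_t-B_s|\le w(s,t)\text{ whenever $t>T$ or $t-s<1/T$}\}
\]
has probability $1$ if $J(w)<\infty$ and probability $0$ if $J(w)=\infty$.
\end{theorem}

When $J(w)$ is small, \eqref{eq:main} gives the probability of a violation up to a constant factor. When $J(w)$ is large, it is a small deviation estimate. Our second result gives the exact constant for high and regular boundaries, again whatever the size of the integral. Let
\[
\chi(x):=\frac{x^3e^{-x^2/2}}{2\sqrt{2\pi}},\qquad \Lambda(w):=\int_\Delta\chi(\phi_w)\,d\mu .
\]

\begin{theorem}\label{thm:sharp}
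For all $L>0$ and $\eta\in(0,1)$ there is $a>0$ with the following property. Let $w$ be a finite boundary such that $\phi_w\ge a$, $\phi_w^2$ is locally Lipschitz, and
\begin{equation}\label{eq:reg}
(t-s)\left(|\partial_s\phi_w^2|+|\partial_t\phi_w^2|\right)\le L\quad\text{almost everywhere}.
\end{equation}
Then $(1-\eta)\Lambda(w)\le-\ln\PP(E_w)\le(1+\eta)\Lambda(w)$.
\end{theorem}

These theorems improve Chevallier's in three ways. First, they characterize the moduli that can serve as the denominator in \eqref{eq:MB} (Corollary \ref{cor:all}). Second, with $h=t-s$ and $\ell(x):=\ln(1+x)$, they show that for $\alpha,\beta\ge0$ the bound
\begin{equation}\label{eq:optimal}
|B_t-B_s|^2\le 2h\left(\Xi+\ln\frac th+\alpha\,\ell\Big(\ln\frac th\Big)+\ell(|\ln t|)+\beta\,\ell\big(\ell(|\ln t|)\big)\right),\qquad(s,t)\in\Delta,
\end{equation}
holds with a finite random variable $\Xi$ if and only if $\alpha>5/2$ and $\beta>5/2$. They also give the tail asymptotics of the smallest such $\Xi$ (Corollary \ref{cor:optimal}). Third, for $\varepsilon\le1$ they determine $-\ln\PP(M_B\le u)$ up to absolute constants for every $u$ (Corollary \ref{cor:MB}).

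Section \ref{sec:about} studies the integral $J$. Section \ref{sec:decoupling} contains the main tool, a decoupling inequality that yields the upper bounds on $\PP(E_w)$. Applications are in Section \ref{sec:applications}, and the two theorems are proved in Section \ref{sec:proofs}.

\section{About the integral}\label{sec:about}

The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. They are absolute unless stated otherwise. We write $|\cdot|$ for Lebesgue measure, and $\phi$ for $\phi_w$ when $w$ is clear.

Monotonicity is no restriction when one bounds $\omega_B$. Indeed, for any function $W$ with values in $[0,\infty]$, the event $\{\omega_B(T,h)\le W(T,h)\text{ for all }0<h\le T\}$ equals $E_w$ for the modulus
\[
w(s,t):=\inf\{W(T,h):T\ge t,\ t-s\le h\le T\}.
\]

\begin{remark}
Take $w(s,t)=\rho(t-s)$ for $t\le1$, with $\rho$ non-decreasing, and $w=\infty$ elsewhere. Then Theorem \ref{thm:main} gives the test of \cite{CES}. For $\rho(h)=uh^p$ with $0<p<1/2$ and $u\to0$, it gives the small ball rate $u^{-2/(1-2p)}$ of \cite{BR,KL}.
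\end{remark}

Computations are easiest in the coordinates $r=\ln(t/h)\ge0$ and $v=\ln t\in\mathbb{R}$, where $h=t-s$. In these coordinates $d\mu=e^r\,dr\,dv$.

\begin{proposition}\label{prop:coord}
Let $w^2=h\,G(r,v)$, where $G$ is positive and Lipschitz with $|\partial_rG|,|\partial_vG|\le K$ almost everywhere. Then \eqref{eq:reg} holds with $L=2K$. If also $G\ge K$, then $w$ is a modulus.
\end{proposition}
\begin{proof}
We have $h\,\partial_s\phi^2=\partial_rG$ and $h\,\partial_t\phi^2=-(1-e^{-r})\partial_rG+e^{-r}\partial_vG$. Both are at most $K$ in absolute value. Hence $-\partial_sw^2\ge G-K$ and $\partial_tw^2\ge G-K$ almost everywhere.
\end{proof}

We next compare $J$ with a series. For integers $n\ge4$, $k\in\mathbb{Z}$ and $i,j\ge0$, put $\tau=2^k/n$ and
\begin{equation}\label{eq:cell}
Q=\{(s,t)\in\Delta: 2^k\le t-s<2^{k+1},\ i\tau\le s<(i+1)\tau,\ j\tau\le t<(j+1)\tau\}.
\end{equation}
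For fixed $n$, the non-empty sets of this form are called \emph{cells}. They form a partition $\mathcal{Q}_n$ of $\Delta$. Let $N_n$ be the number of cells of $\mathcal{Q}_n$ that meet $\{\phi^2\le n\}$, and let $\gamma_n:=n^{-1/2}e^{-n/2}$.

\begin{proposition}\label{prop:series}
For every modulus $w$ and every $n_0\ge4$, we have $\sum_{n\ge n_0}N_n\gamma_n\asymp J(w)$, with constants depending only on $n_0$.
\end{proposition}
\begin{proof}
We claim that
\begin{equation}\label{eq:count}
n^2\mu(\phi^2\le n)\le N_n\le32\,n^2\mu(\phi^2\le n+4).
\end{equation}
The first inequality holds because $\mu(Q)\le n^{-2}$ for $Q\in\mathcal{Q}_n$.

For the second, choose in each counted cell $Q$ a point $(s_0,t_0)$ where $\phi^2\le n$, and consider the square $Q'=\{s_0<s<s_0+\tau,\ t_0-\tau<t<t_0\}$. Each interval in $Q'$ is contained in $[s_0,t_0]$ and has length greater than $(1-2/n)(t_0-s_0)$. Hence $\phi^2\le n/(1-2/n)\le n+4$ on $Q'$. Also $\mu(Q')\ge1/(4n^2)$. If $(s,t)\in Q'$, then $2^{k-1}<t-s<2^{k+1}$. Given $(s,t)$, this leaves at most two values for $k$, and then at most two values for each of $i$ and $j$. So no point lies in more than $8$ of the squares, and \eqref{eq:count} follows.

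Multiply \eqref{eq:count} by $\gamma_n$ and sum. For $x\ge0$ and $m\in\{0,4\}$, the sum of $n^{3/2}e^{-n/2}$ over $n\ge\max(n_0,x^2-m)$ is comparable to $(1+x)^3e^{-x^2/2}$. Tonelli's theorem concludes.
\end{proof}

Theorem \ref{thm:main} identifies all the admissible monotone denominators in \eqref{eq:MB}.

\begin{corollary}\label{cor:all}
Let $w$ be a modulus with values in $(0,\infty)$ and let $M_w:=\sup_\Delta|B_t-B_s|/w(s,t)$. Then
\[
-\ln\PP(M_w\le u)\asymp J(uw)\qquad\text{for all }u>0.
\]
If $\int_\Delta e^{-\lambda\phi^2}d\mu<\infty$ for some $\lambda>0$, then $M_w^2$ has a finite exponential moment of some positive order. Otherwise $M_w=\infty$ almost surely.
\end{corollary}
\begin{proof}
The first claim is \eqref{eq:main} for $uw$. If the integral diverges for all $\lambda$, then $J(uw)=\infty$ for all $u$, so $M_w=\infty$ almost surely.

Suppose it converges for some $\lambda$, so that $\mu(\phi\le1)<\infty$. If $\phi(I)\le\delta<1$, then $\phi\le1$ on all subintervals of $I$ of length at least $\delta^2|I|$. These form a set of measure $\int_{\delta^2}^1(1-x)x^{-2}dx$, which tends to infinity as $\delta\to0$. Hence $\phi_*:=\inf\phi>0$. For $u^2\ge8\lambda$,
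\[
\PP(M_w>u)\le CJ(uw)\le C\int_\Delta e^{-u^2\phi^2/4}d\mu\le Ce^{-u^2\phi_*^2/8}\int_\Delta e^{-\lambda\phi^2}d\mu.\qedhere
\]
\end{proof}

\section{Decoupling inequality for increments}\label{sec:decoupling}

The Gaussian correlation inequality bounds $\PP(E_w)$ from below by a product of local probabilities. Proposition \ref{prop:decoupling} is a bound in the opposite direction. It holds for every sufficiently high boundary, monotone or not.

\subsection{Setting}

For $I=(s,t)$, write $f(I)=f(t)-f(s)$, $\osc_If=\sup_If-\inf_If$ and $Z_I=B(I)/\sqrt{|I|}$. The law of $Z$ and the measure $\mu$ are invariant under translations and dilations of time. With $\tail$ the standard Gaussian tail, we have for all $x>0$
\begin{equation}\label{eq:range}
\PP(\osc_{[0,1]}B>x)\le8\tail(x),\qquad \PP(\osc_{[0,1]}B\le x)\ge e^{-\pi^2/(2x^2)}.
\end{equation}
The first bound holds because, by L\'evy's identity, $\sup_{s\le t\le1}(B_t-B_s)$ has the law of $\sup_{[0,1]}|B|$. For the second, stop the martingale $e^{\pi^2t/(2x^2)}\cos(\pi B_t/x)$ at the minimum of $1$ and the exit time from $(-x/2,x/2)$.

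Equip $C(\mathbb{R}_+)$ with the topology of locally uniform convergence. Let $X$ be a centered Gaussian process with continuous paths. Let $K,K'$ be closed, convex, symmetric subsets of $C(\mathbb{R}_+)$. We use three known facts.
\begin{itemize}
\item (Anderson \cite{Anderson}) $\PP(X+f\in K)\le\PP(X\in K)$ for all $f\in C(\mathbb{R}_+)$.
\item (Pr\'ekopa \cite{Prekopa}) The function $x\mapsto\PP(X\in K\cap xK')$ is log-concave on $(0,\infty)$.
\item (Royen \cite{Royen}) $\PP(X\in K\cap K')\ge\PP(X\in K)\PP(X\in K')$.
\end{itemize}
They follow from their finite dimensional versions, since $K$ and $K'$ are countable intersections of symmetric slabs. Royen's inequality extends to countably many sets by induction and a limit. We also use Gaussian concentration \cite{Bogachev}: the supremum of a continuous centered Gaussian field on a compact set, with variances at most $\sigma^2$, exceeds $x$ with probability at most $e^{-(1+o(1))x^2/(2\sigma^2)}$ as $x\to\infty$.

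Fix an integer $R\ge4$ and put $\kappa=64R$. For $\theta>0$, let $\mathcal{H}_\theta$ be the family of intervals $[j\theta\kappa^k,(j+1)\theta\kappa^k]$, with integers $j\ge0$ and $k\in\mathbb{Z}$. For each $k\ge1$, every $H\in\mathcal{H}_\theta$ is contained in exactly one member $H^{(k)}$ of length $\kappa^k|H|$. The \emph{box} of $H$ is
\[
D_H:=\{I\in\Delta: I\subset H,\ |I|\ge|H|/R\}.
\]
Distinct boxes are disjoint. When $R$ is large, they can be placed so as to cover most of any given finite measure.

\begin{lemma}\label{lem:average}
Let $b_R:=(\ln R-1)/\ln(64R)$. For every finite Borel measure $\nu$ on $\Delta$, there is $\theta$ such that $\sum_{H\in\mathcal{H}_\theta}\nu(D_H)\ge b_R\,\nu(\Delta)$.
\end{lemma}
\begin{proof}
Choose $\ln\theta$ uniformly in $[0,\ln\kappa)$. A given $(s,t)\in\Delta$, with $h=t-s$, belongs to some box with probability
\[
\frac1{\ln\kappa}\int_h^{Rh}\mathbf{1}\{\text{no integer $j\ge1$ satisfies }s<jz<t\}\,\frac{dz}z .
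\]
This is at least $b_R$, because the substitution $x=jz$ gives
\[
\sum_{j\ge1}\int_h^\infty\mathbf{1}\{s<jz<t\}\frac{dz}z=\int_s^t\Big\lfloor\frac xh\Big\rfloor\frac{dx}x\le1 .
\]
Now integrate with respect to $\nu$.
\end{proof}

\subsection{The result}

For a boundary $w$, let $p_H:=\PP(\exists I\in D_H:|B(I)|>w(I))$.

\begin{proposition}\label{prop:decoupling}
For every integer $R\ge4$ and every $\eta\in(0,1)$, there is $a=a(R,\eta)>0$ such that, for every boundary $w$ with $\phi_w\ge a$ and every $\theta>0$,
\[
\PP(E_w)\le\exp\Big(-(1-\eta)\sum_{H\in\mathcal{H}_\theta}p_H\Big).
\]
\end{proposition}

We add the constraints one at a time, as in the proof of Janson's inequality by Boppana and Spencer \cite{BS}. A violation inside a short interval only slightly shifts the path, as seen from much longer intervals. The following lemma bounds the cost of such a shift.

\begin{lemma}\label{lem:shift}
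Let $X$ be as above, and let $\|\cdot\|_1,\dots,\|\cdot\|_m$ be continuous seminorms on $C(\mathbb{R}_+)$. If $\|f\|_j\le1/2$ for all $j$, then
\[
\PP(\|X+f\|_j\le1\ \forall j)\ge\PP(\|X\|_j\le1\ \forall j)\prod_{j=1}^m\PP(\|X\|_j\le1/2)^{2\|f\|_j}.
\]
\end{lemma}
\begin{proof}
The left side is at least $\PP(\|X\|_j\le1-\|f\|_j\ \forall j)$. We lower the radii from $1$ to $1-\|f\|_j$ one after the other. At step $j$, let $K$ be the intersection of the other constraints with their current radii. Put $F(x)=\PP(X\in K,\ \|X\|_j\le x)$ and $\delta=\|f\|_j$. By Royen's inequality, $F(1/2)\ge F(1)\PP(\|X\|_j\le1/2)$. By log-concavity,
\[
F(1-\delta)\ge F(1)^{1-2\delta}F(1/2)^{2\delta}\ge F(1)\,\PP(\|X\|_j\le1/2)^{2\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decoupling}]
Choose $\delta\in(0,1)$ with $(1-\delta)^3\ge1-\eta$. The law of $\sup_{D_H}|Z|$ depends only on $R$. By concentration, if $a$ is large enough, then
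\begin{equation}\label{eq:conc}
\PP\Big(\sup_{D_H}|Z|>x\Big)\le e^{-x^2/3}\qquad\text{for all }x\ge a/2 .
\end{equation}
Enlarge $a$ so that, for all $x\ge a$,
\begin{equation}\label{eq:large}
\sum_{k\ge1}\kappa^ke^{-4^kx^2/3}\le2\delta\tail(x),\qquad 8\tail(2x)\le2\delta\tail(x),\qquad(1-e^{-a^2/12})^{4/3}\ge1-\delta .
\end{equation}
Put $a_H:=\inf_{D_H}\phi\ge a$. If $a_H=\infty$, then $p_H=0$. Otherwise $2\tail(a_H)\le p_H\le e^{-a_H^2/3}$. It suffices to prove the bound with the sum restricted to a finite family $\mathcal{F}\subset\mathcal{H}_\theta$ on which $a_H<\infty$.

\emph{Step 1: discarding boxes.} Call $H\in\mathcal{F}$ \emph{bad} if, for some $k\ge1$, we have $H^{(k)}\in\mathcal{F}$ and $a_H>2^ka_{H^{(k)}}$. Call it \emph{good} otherwise. For given $H'$ and $k$, there are $\kappa^k$ intervals $H$ with $H^{(k)}=H'$. Hence, by \eqref{eq:large},
\begin{equation}\label{eq:bad}
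\sum_{H\text{ bad}}p_H\le\sum_{H'\in\mathcal{F}}\sum_{k\ge1}\kappa^ke^{-4^ka_{H'}^2/3}\le\delta\sum_{H'\in\mathcal{F}}p_{H'}.
\end{equation}

\emph{Step 2: adding a good box.} Define the continuous seminorms $\|f\|_H:=\sup_{I\in D_H}|f(I)|/w(I)$. List $\mathcal{F}$ in order of non-increasing length. Let $K_H$ be the set of $f$ such that $\|f\|_{H'}\le1$ for all $H'$ listed before $H$. We claim that, for good $H$,
\begin{equation}\label{eq:step}
\PP(B\in K_H,\ \|B\|_H>1)\ge(1-\delta)^2p_H\,\PP(B\in K_H).
\end{equation}
Write $B=X+Y$, where $Y_t=\int_0^t\mathbf{1}_H\,dB$. The processes $X$ and $Y$ are independent. The event
\[
A:=\big\{\|B\|_H>1,\ \osc_HB\le2a_H\sqrt{|H|}\big\}
\]
depends only on $Y$. By \eqref{eq:range} and \eqref{eq:large}, $\PP(A)\ge p_H-8\tail(2a_H)\ge(1-\delta)p_H$.

Let $H'$ be listed before $H$. If the interiors of $H$ and $H'$ are disjoint, then $\|Y\|_{H'}=0$. Otherwise $H'=H^{(k)}$ for some $k\ge1$. Since $H$ is good, every $I\in D_{H'}$ then satisfies
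\[
w(I)\ge2^{-k}a_H\sqrt{\kappa^k|H|/R}\ge4^ka_H\sqrt{|H|}.
\]
As $|Y(I)|\le\osc_HB$, we get $\|Y\|_{H'}\le2\cdot4^{-k}\le1/2$ on $A$. So, on $A$, the sum of $2\|Y\|_{H'}$ over all earlier $H'$ is at most $4/3$.

Anderson's inequality, applied conditionally on $Y$, gives $\PP(X\in K_H)\ge\PP(B\in K_H)$. Together with \eqref{eq:conc}, it also gives $\PP(\|X\|_{H'}\le1/2)\ge1-e^{-a^2/12}$. Lemma \ref{lem:shift} with $f=Y$ now shows that, on $A$,
\[
\PP(B\in K_H\mid Y)\ge(1-e^{-a^2/12})^{4/3}\,\PP(B\in K_H)\ge(1-\delta)\PP(B\in K_H).
\]
Integrating over $A$ proves \eqref{eq:step}.

\emph{Step 3: conclusion.} By \eqref{eq:step}, adding the constraint of a good box multiplies the probability by at most $1-(1-\delta)^2p_H$. Adding that of a bad box does not increase it. Hence $\PP(E_w)\le\exp(-(1-\delta)^2\sum_{H\text{ good}}p_H)$, and \eqref{eq:bad} finishes the proof.
\end{proof}

\section{Applications of the two-sided bounds}\label{sec:applications}

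\subsection{A uniform modulus with an additive random constant}

For $\alpha,\beta\ge0$, let
\[
g:=r+\alpha\,\ell(r)+\ell(|v|)+\beta\,\ell(\ell(|v|)),\qquad \Xi:=\sup_{I\in\Delta}\big(Z_I^2/2-g(I)\big).
\]
Thus $\Xi$ is the smallest random variable for which \eqref{eq:optimal} holds.

\begin{corollary}\label{cor:optimal}
If $\min(\alpha,\beta)\le5/2$, then $\Xi=\infty$ almost surely. If $\min(\alpha,\beta)>5/2$, then
\[
\PP(\Xi>x)\sim\frac{2}{\sqrt\pi\,(\alpha-1)(\beta-1)}\,x^{3/2}e^{-x}\qquad\text{as }x\to\infty .
\]
In that case, for $\lambda>0$, $\EE[e^{\lambda\Xi}]$ is finite if and only if $\lambda<1$.
\end{corollary}
\begin{proof}
Let $x\ge1+\max(\alpha,\beta)$ and $w_x:=\sqrt{2h(x+g)}$, so that $\{\Xi\le x\}=E_{w_x}$. By Proposition \ref{prop:coord}, $w_x$ is a modulus and satisfies \eqref{eq:reg} with $L$ independent of $x$. The substitution $y=\ell(|v|)$ gives
\[
J(w_x)\asymp\Lambda(w_x)=\frac{2e^{-x}}{\sqrt\pi}\int_0^\infty\!\!\int_0^\infty\frac{\big(x+r+\alpha\ell(r)+y+\beta\ell(y)\big)^{3/2}}{(1+r)^\alpha(1+y)^\beta}\,dr\,dy .
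\]
For fixed $x,\alpha,\beta$, the numerator is comparable to $(1+r)^{3/2}+(1+y)^{3/2}$. So the integral is finite exactly when $\min(\alpha,\beta)>5/2$.

If it is infinite, Theorem \ref{thm:main} gives $\PP(\Xi\le x)=0$ for all large $x$. If it is finite, dominated convergence shows that it is equivalent to $x^{3/2}/((\alpha-1)(\beta-1))$. Since $\phi_{w_x}\ge\sqrt{2x}$, Theorem \ref{thm:sharp} gives $-\ln\PP(\Xi\le x)\sim\Lambda(w_x)\to0$, and the result follows.
\end{proof}

Corollary \ref{cor:optimal} contains Chevallier's theorem. For $\alpha=\beta=3$ and any $\varepsilon>0$, we have $g\le C_\varepsilon(1+r+\varepsilon|v|)$, so $M_B^2\le2\max(\Xi,0)+2C_\varepsilon$. Hence $\EE[e^{\lambda M_B^2}]<\infty$ for all $\lambda<1/2$. This range is optimal because $M_B\ge|B_1|$.

\subsection{The distribution of Chevallier's random variable}

\begin{corollary}\label{cor:MB}
Let $0<\varepsilon\le1$. Then $M_B>\sqrt2$ almost surely and, for all $u>\sqrt2$,
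\[
-\ln\PP(M_B\le u)\asymp\frac{u\,e^{-u^2/2}}{\varepsilon}\left(\frac1{u^2-2}+\frac1{(u^2-2)^{5/2}}\right).
\]
Moreover, for fixed $\varepsilon$, we have $-\ln\PP(M_B^2\le2+2\lambda)\sim\frac3{2e\varepsilon}\lambda^{-5/2}$ as $\lambda\downarrow0$.
\end{corollary}
\begin{proof}
By Proposition \ref{prop:coord}, $w=\sqrt{h(1+r+\varepsilon|v|)}$ is a modulus. By continuity, $M_B=M_w$. Let $u^2=2+2\lambda$ with $\lambda\ge0$. With $y=\varepsilon|v|$,
\[
J(uw)\asymp\Lambda(uw)=\frac{u^3e^{-u^2/2}}{\varepsilon\sqrt{2\pi}}\int_0^\infty\!\!\int_0^\infty(1+r+y)^{3/2}e^{-\lambda r-(1+\lambda)y}\,dr\,dy .
\]
The integral is infinite for $\lambda=0$, and comparable to $(1+\lambda)^{-1}(\lambda^{-1}+\lambda^{-5/2})$ for $\lambda>0$. The first two claims follow from Theorem \ref{thm:main}.

As $\lambda\downarrow0$, the integral is equivalent to $\Gamma(5/2)\lambda^{-5/2}$, so $\Lambda(uw)\sim\frac3{2e\varepsilon}\lambda^{-5/2}$. Fix $\eta$, and take $a$ from Theorem \ref{thm:sharp} with $L=8$. For $\lambda\le1$, that theorem applies to $\tilde w:=\max(uw,a\sqrt h)$. The boundaries $\tilde w$ and $uw$ agree outside $\{t\le T,\ h\ge1/T\}$, for some $T$ independent of $\lambda$. Therefore $\Lambda(\tilde w)=\Lambda(uw)+O(1)$ and
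\[
E_{\tilde w}\cap\{\osc_{[0,T]}B\le T^{-1/2}\}\subset E_{uw}\subset E_{\tilde w}.
\]
By Royen's inequality, $\ln\PP(E_{uw})=\ln\PP(E_{\tilde w})+O(1)$. Let $\lambda\to0$ and then $\eta\to0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:sharp}}\label{sec:proofs}

Let $\Delta_T:=\{(s,t)\in\Delta:t\le T,\ t-s\ge1/T\}$. Every cell is contained in some $\Delta_T$, and each $\Delta_T$ meets at most $C_Tn^2$ cells of $\mathcal{Q}_n$.

\subsection{A second moment lemma}

Inside one box we use the second moment method, as is customary for integral tests. Proposition \ref{prop:decoupling} then combines the boxes.

\begin{lemma}\label{lem:second}
There are absolute constants $n_0\ge4$ and $c>0$ with the following property. Let $\mathcal{S}$ be any set of pairs $(n,Q)$ with $n\ge n_0$ and $Q\in\mathcal{Q}_n$, and choose $I_{n,Q}\in Q$ for each of them. Then
\[
\PP\big(|Z_{I_{n,Q}}|\le\sqrt n\text{ for all }(n,Q)\in\mathcal{S}\big)\le\exp\Big(-c\sum_{(n,Q)\in\mathcal{S}}\gamma_n\Big).
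\]
\end{lemma}
\begin{proof}
We may assume that $\mathcal{S}$ is finite. The event is $E_w$, where $\phi_w(I)$ is the smallest $\sqrt n$ among the pairs with $I_{n,Q}=I$, and is $\infty$ if there is none. Take $R=4$ and $n_0\ge a(4,1/2)^2$. Let $\mathcal{S}_H$ be the set of pairs with $I_{n,Q}\in D_H$. Apply Lemma \ref{lem:average} to the measure that gives mass $\gamma_n$ to each $I_{n,Q}$, and then Proposition \ref{prop:decoupling}. Since $b_4>0$, it remains to prove that
\begin{equation}\label{eq:onebox}
p_H\ge c\sum_{(n,Q)\in\mathcal{S}_H}\gamma_n .
\end{equation}

Consider two pairs $(n,Q)$ and $(m,Q')$ of $\mathcal{S}_H$, possibly equal, with $m\ge n$. Let $I=(s,t)$ and $I'=(s',t')$ be their chosen intervals. The correlation of $Z_I$ and $Z_{I'}$ is $\rho=|I\cap I'|/\sqrt{|I||I'|}\in[0,1]$. It satisfies
\begin{equation}\label{eq:rho}
1-\rho\ge\frac{|s-s'|+|t-t'|}{2|H|}.
\end{equation}
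This is clear if the intervals are disjoint. If they meet, the arithmetic--geometric mean inequality gives $1-\rho\ge\frac12(|I\setminus I'|/|I|+|I'\setminus I|/|I'|)$, and \eqref{eq:rho} follows.

The probability $\PP(Z_I>\sqrt n,\ Z_{I'}>\sqrt m)$ is at most $\tail(\sqrt m)\le\gamma_ne^{-(m-n)/2}$. It is also at most
\[
\PP(Z_I+Z_{I'}>2\sqrt n)=\tail\big(\sqrt{2n/(1+\rho)}\big)\le\gamma_ne^{-n(1-\rho)/4}.
\]
Take the geometric mean of these two bounds and use $n(1-\rho)\ge m(1-\rho)-(m-n)$. This gives
\begin{equation}\label{eq:pair}
\PP(Z_I>\sqrt n,\ Z_{I'}>\sqrt m)\le\gamma_n\,e^{-(m-n)/8}\,e^{-m(1-\rho)/8}.
\end{equation}

Fix $(n,Q)$ and $m$, and let $Q'$ vary. Its index $k$ in \eqref{eq:cell} satisfies $|H|/8<2^k\le|H|$, so it takes at most three values. For each of them, the points $(s',t')$ lie in distinct squares of a lattice of mesh $2^k/m\ge|H|/(8m)$. By \eqref{eq:rho},
\begin{equation}\label{eq:lattice}
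\sum_{Q'}e^{-m(1-\rho)/8}\le3\Big(\sum_{i\in\mathbb{Z}}e^{-(|i|-1)/128}\Big)^2\le C.
\end{equation}
Let $\mathcal{N}$ be the number of pairs in $\mathcal{S}_H$ with $Z_{I_{n,Q}}>\sqrt n$. Then $\EE[\mathcal{N}]\ge c\sum_{\mathcal{S}_H}\gamma_n$. By \eqref{eq:pair} and \eqref{eq:lattice}, $\EE[\mathcal{N}^2]\le C\sum_{\mathcal{S}_H}\gamma_n$. If $\mathcal{S}_H$ is not empty, then $p_H\ge\PP(\mathcal{N}>0)\ge\EE[\mathcal{N}]^2/\EE[\mathcal{N}^2]$, which proves \eqref{eq:onebox}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathcal{S}(w)$ be the set of pairs $(n,Q)$ such that $n\ge4$, $Q\in\mathcal{Q}_n$ and $Q$ meets $\{\phi^2\le n\}$.

\paragraph{Upper bound.} For each $(n,Q)\in\mathcal{S}(w)$ with $n\ge n_0$, choose $I_{n,Q}\in Q$ with $\phi(I_{n,Q})^2\le n$. On $E_w$ we have $|Z_{I_{n,Q}}|\le\sqrt n$ for all these pairs. Lemma \ref{lem:second} and Proposition \ref{prop:series} give $\PP(E_w)\le e^{-cJ(w)}$.

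\paragraph{Lower bound.} We find a countable family of oscillation constraints that implies $E_w$, and then apply a correlation inequality. This is a standard scheme for small ball estimates \cite{LS}. We may assume $J(w)<\infty$. Then $w>0$, because the subintervals of any interval form a set of infinite $\mu$-measure.

We first treat the intervals with $\phi\ge1$. For $(n,Q)\in\mathcal{S}(w)$, with $Q$ as in \eqref{eq:cell}, put
\[
\hat Q:=[i\tau,(j+1)\tau],\qquad x_n:=\sqrt{\frac{n(n-3)}{n+2}},\qquad A_{n,Q}:=\Big\{\osc_{\hat Q}B\le x_n|\hat Q|^{1/2}\Big\}.
\]
Since $x_n^2\ge\max(2/3,n-5)$, \eqref{eq:range} gives $-\ln\PP(A_{n,Q})\le C\gamma_n$. By Proposition \ref{prop:series},
\begin{equation}\label{eq:costhigh}
\sum_{(n,Q)\in\mathcal{S}(w)}-\ln\PP(A_{n,Q})\le CJ(w).
\end{equation}
Suppose $1\le\phi(I)<\infty$. Let $n=\max(4,\lceil\phi(I)^2\rceil)$, and let $Q$ be the cell of $\mathcal{Q}_n$ that contains the point $I$. Then $(n,Q)\in\mathcal{S}(w)$, $I\subset\hat Q$ and $|\hat Q|\le(1+2/n)|I|$. So, on $A_{n,Q}$,
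\[
|B(I)|^2\le(n-3)|I|\le w(I)^2 .
\]

We now treat the intervals with $\phi<1$. For $l\in\mathbb{Z}$, let $U_l\subset\mathbb{R}_+$ be the union of the interiors of all intervals $I$ with $w(I)\le2^l$ and $|I|\ge4^{l-1}$. Let $h\in[4^{l-2},2\cdot4^{l-2}]$. For each $x\in U_l$, one of $[x,x+h]$ and $[x-h,x]$ is contained in such an $I$, and therefore satisfies $\phi\le4$. Hence
\[
|\{s\ge0:\phi(s,s+h)\le4\}|\ge|U_l|/2
\]
for almost every such $h$. Integrate against $dh/h^2$ and sum over $l$. The ranges of $h$ are disjoint, so
\[
4\sum_{l\in\mathbb{Z}}4^{-l}|U_l|\le\mu(\phi\le4)\le e^8J(w).
\]
In particular, every connected component $V$ of $U_l$ is bounded. Put $A'_{l,V}:=\{\osc_{\overline V}B\le2^{l-1}\}$. By \eqref{eq:range},
\begin{equation}\label{eq:costlow}
\sum_{l,V}-\ln\PP(A'_{l,V})\le2\pi^2\sum_l4^{-l}|U_l|\le CJ(w).
\end{equation}
Suppose $\phi(I)<1$, and choose $l$ with $2^{l-1}<w(I)\le2^l$. Then $|I|>w(I)^2>4^{l-1}$, so $I\subset\overline V$ for a component $V$ of $U_l$. On $A'_{l,V}$ we have $|B(I)|\le2^{l-1}<w(I)$.

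Thus $E_w$ contains the intersection of all the events $A_{n,Q}$ and $A'_{l,V}$. Each of them requires $B$ to lie in a closed, convex, symmetric set. Royen's inequality, \eqref{eq:costhigh} and \eqref{eq:costlow} give $\PP(E_w)\ge e^{-CJ(w)}$.

\paragraph{The zero--one statement.} Suppose $J(w)<\infty$. By \eqref{eq:costhigh} and the Borel--Cantelli lemma, almost surely only finitely many $A_{n,Q}$ fail. Also, $\{\phi<1\}$ is covered by $N_4<\infty$ cells. So all the intervals with $|B(I)|>w(I)$ lie in finitely many cells, hence in some $\Delta_T$.

Suppose $J(w)=\infty$, and fix an integer $T\geq1$. In the proof of the upper bound, remove the pairs whose cell meets $\Delta_T$. Their total weight is at most $C_T\sum_nn^2\gamma_n<\infty$, so the remaining weight is infinite. By Lemma \ref{lem:second}, almost surely some $I\notin\Delta_T$ satisfies $|B(I)|>w(I)$. Intersecting over $T$ completes the proof. \qed

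\subsection{Proof of Theorem \ref{thm:sharp}}

We use the following result of Chan and Lai \cite{CL}, in the form stated in \cite[Corollary 3.15]{Kabluchko}. If $K\subset\Delta$ is compact and Jordan measurable with positive area, then
\begin{equation}\label{eq:CL}
\PP\Big(\sup_KZ>u\Big)\sim\frac{\mu(K)}{4\sqrt{2\pi}}\,u^3e^{-u^2/2}\qquad\text{as }u\to\infty .
\end{equation}

\begin{lemma}\label{lem:local}
Let $D\subset\Delta$ be a compact convex polygon with non-empty interior, and let $L'>0$. As $\min_D\phi\to\infty$,
\[
\PP(\exists I\in D:|Z_I|>\phi(I))=(1+o(1))\int_D\chi(\phi)\,d\mu,
\]
uniformly over the positive functions $\phi$ such that $\phi^2$ is $L'$-Lipschitz on $D$.
\end{lemma}
\begin{proof}
Let $K$ be as in \eqref{eq:CL}. If $\sup_KZ>u$ and $\inf_KZ<-u$, then $\sup_{I,I'\in K}(Z_I-Z_{I'})>2u$. The correlations of $Z$ are non-negative, so these differences have variance at most $2$. By concentration, this event has probability at most $e^{-(1+o(1))u^2}$. Hence
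\begin{equation}\label{eq:CL2}
\PP\Big(\sup_K|Z|>u\Big)\sim\mu(K)\chi(u).
\end{equation}

Fix $\delta>0$. Cut $D$ into finitely many compact convex polygons $D_i$, with disjoint non-empty interiors and diameters at most $\delta/L'$. Let $u=\min_D\phi$, and let $u_i^-$ and $u_i^+$ be the minimum and the maximum of $\phi$ on $D_i$. Applying \eqref{eq:CL2} to $D_i$, $D_j$ and $D_i\cup D_j$ shows that, for $i\ne j$,
\[
\PP\Big(\sup_{D_i}|Z|>u,\ \sup_{D_j}|Z|>u\Big)=o(\chi(u)).
\]
By Bonferroni's inequalities, the probability in the statement lies between
\[
(1+o(1))\sum_i\mu(D_i)\chi(u_i^+)-o(\chi(u))\qquad\text{and}\qquad(1+o(1))\sum_i\mu(D_i)\chi(u_i^-).
\]
For large $u$, we have $\chi(u_i^+)\le\chi(\phi)\le\chi(u_i^-)\le e^{\delta/2}\chi(u_i^+)$ on $D_i$. Also $\chi(u)\le e^{L'\operatorname{diam}(D)/2}\chi(u_i^+)$, so the term $o(\chi(u))$ is negligible. All error terms are uniform in $\phi$, and $\delta$ is arbitrary.
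\end{proof}

Fix $\delta\in(0,1)$ with $(1-\delta)^3\ge1-\eta$ and $(1+\delta)/(1-\delta)\le1+\eta$. Choose $R$ with $b_R\ge1-\delta$. As in \cite{Kabluchko}, tile $\Delta$ by the sets
\[
P_{k,j}:=\{2^k\le t-s\le2^{k+1},\ j2^k\le s\le(j+1)2^k\},\qquad k\in\mathbb{Z},\ j\ge0,
\]
whose overlaps are $\mu$-null. A translation and a dilation of time map each tile onto $P_{0,0}$, and each box onto the triangle $\{0\le s,\ t\le1,\ t-s\ge1/R\}$. These maps preserve $\mu$, the law of $Z$ and condition \eqref{eq:reg}. On the two reference polygons, \eqref{eq:reg} implies that $\phi^2$ is $LR$-Lipschitz.

For a tile or a box $D$, write $p(D):=\PP(\exists I\in D:|Z_I|>\phi(I))$. By Lemma \ref{lem:local}, there is $a\ge a(R,\delta)$, depending only on $L$ and $\eta$, such that $\phi\ge a$ implies
\[
(1-\delta)\int_D\chi(\phi)\,d\mu\le p(D)\le(1+\delta)\int_D\chi(\phi)\,d\mu\qquad\text{and}\qquad p(D)\le\delta
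\]
for all tiles and all boxes. Royen's inequality over the tiles gives
\[
-\ln\PP(E_w)\le\sum_{k,j}-\ln(1-p(P_{k,j}))\le\frac{1+\delta}{1-\delta}\,\Lambda(w)\le(1+\eta)\Lambda(w).
\]
For the other bound, fix $T$, and choose $\theta$ by Lemma \ref{lem:average} for the finite measure $\mathbf{1}_{\Delta_T}\chi(\phi)\,d\mu$. Proposition \ref{prop:decoupling} gives
\[
-\ln\PP(E_w)\ge(1-\delta)\sum_{H\in\mathcal{H}_\theta}p(D_H)\ge(1-\delta)^3\int_{\Delta_T}\chi(\phi)\,d\mu .
\]
Letting $T\to\infty$ completes the proof. \qed

\end{document}
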